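# The Conditional Cross-Entropy Method Does Not Need Policy Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for policy optimization usually require a *complete* policy class, one that can represent the greedy step from each of its members. Without such a condition, standard methods can end far below the best policy in the class, even with exact action-values. We show that the conditional cross-entropy method (CCEM) of Greedy Actor-Critic needs no such condition, provided the agent executes one of the top-ranked actions it samples. For a convex class, horizon $H$ and concentrability coefficient $C$, a conservative form of CCEM with $N$ sampled actions and exact critics comes within $3CH/N$ of the best policy in the class. We then prove that this is optimal up to a constant. Every learner that makes subexponentially many calls to an optimization oracle for the class loses $\Omega(\min\{1,CH/N\})$ in the worst case, even if it knows the MDP. Conservatism matters: refitting to the top actions alone can take a number of iterations that is a tower of height $H$. Finally, in linear MDPs we remove the assumptions on coverage and on the critic, and obtain a finite-sample guarantee for an online agent that trains on its own replay buffer.

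## 1 Introduction

When the action space is large or continuous, an agent cannot search it at every step, even if it has an accurate critic. It therefore trains a parameterized policy to produce good actions. The parameters are shared between states, so an update that helps in one state can hurt in another.

The standard theory assumes this conflict away. Conservative Policy Iteration (CPI; Kakade & Langford, 2002) and Policy Search by Dynamic Programming (Bagnell et al., 2003) are near-optimal when the class can approximate greedy policies. Natural gradient methods are near-optimal when the score functions of the policy can represent the advantages (Agarwal et al., 2021). These conditions ask for much more than a good policy in the class, and the methods provably fail without them (Krishnamurthy et al., 2025; Li et al., 2026).

Neumann et al. (2023) introduced a different update, CCEM. It samples $N$ actions from a *proposal policy*, ranks them with the critic, and raises the likelihood of the top fraction $\rho$. They proved that the target of this update improves on the current policy, and that the parameterized update tracks an ODE. Those results do not say how good the learned policy is when states share parameters. The authors asked, in their Appendix A, whether CCEM could give guarantees like those of CPI for parameterized policies.

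In this work we show that for convex classes it can, and that the guarantee has no completeness term. The agent only has to act with a top-ranked sample. The reason is that a fraction $\rho$ of the samples is kept in every state, whatever the critic. Likelihood training then ensures that no member of the class produces top-ranked actions much more often than that. This is a bound on a probability, so it survives a change of state distribution, which a bound on an average advantage does not.

We prove four results.

1. **An upper bound.** With exact critics, conservative CCEM loses at most $3CH/N$ against the best policy in the class (Theorem 4.2). The theorem also covers critic errors, entropy regularization, comparators outside the class, and the original stochastic gradient update.
2. **A matching lower bound.** No learner with subexponentially many oracle calls improves on this by more than a constant factor (Theorem 4.3). Hence $\Theta(CH/\epsilon)$ sampled actions per decision are necessary and sufficient for accuracy $\epsilon$.
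3. **Two separations.** The guarantee fails for the Boltzmann target at every temperature, and it fails for CCEM without conservatism (Section 5).
4. **An online guarantee.** In a linear MDP of dimension $d$, with no coverage assumption, $\tilde O(dH^2/\epsilon^2)$ sampled actions per decision suffice (Theorem 6.1).

The ranking property we use is related to stable lotteries in social choice (Cheng et al., 2020; Cai & Zheng, 2026). Appendix A explains this connection and credits the other tools we use.

## 2 Background and Problem Formulation

We consider an episodic MDP with measurable state and action spaces and transition kernel $P$. The states are divided into layers $h=1,\dots,H$, and each transition leads to the next layer. Rewards $r(s,a)$ are nonnegative and sum to at most $1$ along every trajectory. For a policy $\pi$, let $J(\pi)$, $V^\pi$ and $Q^\pi$ be its return, values and action-values, all in $[0,1]$. Let $d^\pi$ be its state distribution, averaged over the $H$ steps. We write $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$. The performance difference lemma (Kakade & Langford, 2002) states that for any two policies

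$$
J(\pi)-J(\sigma)=H\,\mathbb E_{s\sim d^\pi}\big[Q^\sigma(s,\pi)-Q^\sigma(s,\sigma)\big]. \tag{1}
$$

Proposals come from a convex class $\Pi$. Examples are all mixtures of an arbitrary family of policies, and all policies that see the state only through a fixed feature map. The class contains an initial policy $\mu$. Each $q\in\Pi$ has a bounded density with respect to $\mu$, also written $q$. Training states come from a distribution $\nu$, which models the replay buffer. Define

$$
\langle q,f\rangle=\mathbb E_{s\sim\nu}f(s,q),\qquad 
\mathcal D(q)=\langle q,\ln q\rangle=\mathbb E_{s\sim\nu}\mathrm{KL}\big(q(\cdot|s)\,\|\,\mu(\cdot|s)\big).
$$

When $\mu$ is uniform, $-\mathcal D$ is the entropy up to a constant. If $\mu$ is uniform on $M$ actions, then $\mathcal D\le\ln M$. If $\Pi$ is the convex hull of a finite set $\Pi_0$ and $\mu$ is the uniform mixture, then $\mathcal D\le\ln|\Pi_0|$ for any action space.

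We say that a policy $\pi$ is **$C$-covered by** $b\in\Pi$ if

$$
d^\pi(ds)\,\pi(da|s)\le C\,\nu(ds)\,b(da|s).
$$

For $\pi\in\Pi$ we can take $b=\pi$, and $C$ is the usual concentrability coefficient $\|d^\pi/\nu\|_\infty$. The definition also admits policies outside the class. A policy that switches among $n$ members of $\Pi$, in any state-dependent way, is covered by their average with $C=n\|d^\pi/\nu\|_\infty$. The learner does not know $b$.

## 3 Conservative Conditional CEM

A *critic* is any measurable function $Q$ from state-action pairs to $[0,1]$. Fix integers $1\le m\le N$ and let $\rho=m/N$. In state $s$, draw $N$ independent actions from a proposal $q$ and sort them by $Q(s,\cdot)$, breaking ties uniformly at random. The best $m$ are the *elites*. The **elite policy** $e$ plays a uniformly chosen elite. It is the finite-sample form of the percentile-greedy policy of Neumann et al., and for $m=1$ it plays the best of $N$.

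Let $I(s,a)$ be the probability that $a$ is an elite when it is pooled with $N-1$ independent draws from $q(\cdot|s)$.

**Lemma 3.1.** *(i) The elite policy has density $qI/\rho$. In particular, $I(s,q)=\rho$ in every state. (ii) For every $s$ and $a$,*

$$
Q(s,a)-Q(s,e)\le \mathbb E_{A\sim e(\cdot|s)}\big(Q(s,a)-Q(s,A)\big)^+\le I(s,a).
$$

*Proof.* Each of the $N$ draws, given that it equals $a$, is played with probability $I(s,a)/m$. This proves (i). For (ii), suppose the played elite $A$ has $Q(s,A)<Q(s,a)$. Every draw with value at least $Q(s,a)$ is ranked above $A$, so there are at most $m-1$ such draws. Then $a$ is an elite when pooled with the first $N-1$ draws, however ties are broken. The event therefore has probability at most $I(s,a)$, and the difference in value is at most $1$. ∎

On iteration $k$ the agent has a proposal $q_k$ and a critic $Q_k$, which determine $e_k$ and $I_k$. **The agent acts with $e_k$.** We call the critic *exact* if $Q_k=Q^{e_k}$. This is not circular: the critic on layer $h+1$ determines $e_k$ there, so the critic can be built backward from layer $H$. We study two updates for the proposal.

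**The conservative update.** Start from $q_1=\mu$ and, for an entropy scale $\tau\ge0$, set

$$
q_{k+1}\in\arg\max_{q\in\Pi}\ \ \langle q_k,\ln q\rangle+\rho\big[\langle e_k,\ln q\rangle-\tau\mathcal D(q)\big]. \tag{2}
$$

We assume the maximum is attained, as it is for finite mixtures. By Lemma 3.1 the likelihood terms equal $\langle q_k,(1+I_k)\ln q\rangle$. So the update is maximum likelihood on all the sampled actions, with the elites counted twice. For $\tau=0$ it is the forward KL projection of $(q_k+\rho e_k)/(1+\rho)$, an interpolation of the kind used in CPI.

**The gradient update.** Suppose $\Pi=\{q_w:w\in W\}$, where $W$ is a compact convex Euclidean set of diameter $R$. Suppose $q_w$ is affine in $w$, with bounded coefficients, and is bounded away from zero. Once $Q_k$ is chosen, draw one state $S_k\sim\nu$ and $N$ actions from $q_k=q_{w_k}$, and set

$$
w_{k+1}=\Gamma_W(w_k+\alpha g_k),\qquad
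g_k=\nabla_w\Big[\frac1m\sum_{a\text{ elite}}\ln q_w(a|S_k)-\tau\,\mathrm{KL}\big(q_w(\cdot|S_k)\,\|\,\mu(\cdot|S_k)\big)\Big]_{w=w_k}. \tag{3}
$$

Here $\Gamma_W$ is Euclidean projection. Apart from the projection and the factor $1/m$, this is the proposal update of Greedy Actor-Critic. Let $G^2$ be a bound on $\mathbb E\|g_k\|^2$.

## 4 Theoretical Guarantees

We first prove a statement about ranks, which holds however the critic changes. We then convert it into a statement about returns, and show that the result cannot be improved.

### 4.1 No Member of the Class Often Outranks the Elites

**Theorem 4.1.** *Let $Q_1,Q_2,\dots$ be any critics, possibly chosen from the history. Let $b\in\Pi$ and $D=\mathcal D(b)$. Then*

$$
\frac1K\sum_{k=1}^K\langle b,I_k\rangle\le\varepsilon_K
$$

*holds in each of the following cases:*

*(a) for the conservative update, with $\varepsilon_K=\big(\rho(1+\tau D)+D/K\big)/\ln2$;*

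*(b) in expectation, for the gradient update with $\alpha=R/(G\sqrt K)$, with $\varepsilon_K=\rho\big(1+\tau D+RG/\sqrt K\big)$.*

*Proof.* (a) The objective in (2) is $0$ at $q=\mu$, so it is finite at $q_{k+1}$. By induction, every $q_k$ is positive $\nu\otimes\mu$-almost everywhere.

For $0<t\le1/2$, compare $q_{k+1}$ with $(1-t)q_{k+1}+tb\in\Pi$. Since $\mathcal D$ is convex and nonnegative, this move increases $\mathcal D$ by at most $tD$. Optimality gives

$$
\Big\langle q_k,\ (1+I_k)\,\frac1t\ln\Big(1+t\Big(\frac b{q_{k+1}}-1\Big)\Big)\Big\rangle\le\rho\tau D .
$$

The integrand is at least $-4$. Let $t\downarrow0$, apply Fatou's lemma, and use $\langle q_k,1+I_k\rangle=1+\rho$. We obtain

$$
\Big\langle b,\ \frac{q_k(1+I_k)}{q_{k+1}}\Big\rangle\le1+\rho(1+\tau D). \tag{4}
$$

The inequalities $\ln x\le x-1$ and $\ln(1+I_k)\ge I_k\ln2$ give, pointwise,

$$
\ln q_{k+1}\ge\ln q_k+I_k\ln2+1-\frac{q_k(1+I_k)}{q_{k+1}} .
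$$

Integrating against $b$ and using (4),

$$
\langle b,\ln q_{k+1}\rangle\ge\langle b,\ln q_k\rangle+\langle b,I_k\rangle\ln2-\rho(1+\tau D).
$$

Now sum over $k$. We have $\langle b,\ln q_1\rangle=0$, and $\langle b,\ln q_{K+1}\rangle\le\langle b,\ln b\rangle=D$ because KL divergence is nonnegative. This proves (a).

(b) Write $b=q_{w^*}$, and let $\bar g_k$ be the mean of $g_k$ given the history and $Q_k$. The derivative of $q_w$ in the direction $w^*-w_k$ is $b-q_k$. By convexity, the derivative of $\mathcal D(q_w)$ in this direction is at most $D-\mathcal D(q_k)\le D$. Lemma 3.1(i) then gives

$$
\bar g_k^\top(w^*-w_k)\ge\Big\langle e_k,\frac{b-q_k}{q_k}\Big\rangle-\tau D=\frac{\langle b,I_k\rangle}{\rho}-1-\tau D .
$$

Projection is nonexpansive, so

$$
2\alpha\, g_k^\top(w^*-w_k)\le\|w_k-w^*\|^2-\|w_{k+1}-w^*\|^2+\alpha^2\|g_k\|^2 .
$$

Summing and taking expectations gives $\mathbb E\sum_k\bar g_k^\top(w^*-w_k)\le RG\sqrt K$, which proves (b). ∎

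### 4.2 Near-Optimality without Completeness

**Theorem 4.2.** *Let $\pi$ be any policy that is $C$-covered by some $b\in\Pi$, and let $\varepsilon_K$ be as in Theorem 4.1. Write $\delta_k=|Q_k-Q^{e_k}|$ for the critic error. Then, surely for update (2) and in expectation for update (3),*

$$
\frac1K\sum_{k=1}^K\big(J(\pi)-J(e_k)\big)\le CH\Big(\varepsilon_K+\frac1K\sum_{k=1}^K\big(\langle b,\delta_k\rangle+\langle e_k,\delta_k\rangle\big)\Big).
$$

*In particular, the conservative update with exact critics, $m=1$, $\tau=0$ and $K\ge N\mathcal D(b)$ satisfies*

$$
\frac1K\sum_{k=1}^KJ(e_k)\ge J(\pi)-\frac{3CH}{N}.
$$

*Proof.* By Lemma 3.1(ii), coverage, and $I_k\ge0$,

$$
\mathbb E_{s\sim d^\pi}\big[Q_k(s,\pi)-Q_k(s,e_k)\big]\le\mathbb E_{s\sim d^\pi}I_k(s,\pi)\le C\langle b,I_k\rangle . \tag{5}
$$

Replacing $Q_k$ by $Q^{e_k}$ changes the left side by at most $\mathbb E_{s\sim d^\pi}[\delta_k(s,\pi)+\delta_k(s,e_k)]$. Coverage implies $d^\pi\le C\nu$, so this is at most $C(\langle b,\delta_k\rangle+\langle e_k,\delta_k\rangle)$. Apply (1), average over $k$, and use Theorem 4.1. In the special case, $\varepsilon_K\le2/(N\ln2)<3/N$. ∎

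The number of actions needed per decision depends on how well the *best proposal in the class* covers the comparator. It does not depend on the size of the action space or of the class. For $\tau=0$, the initial policy enters only through the number of iterations, and only through a KL divergence. Entropy regularization adds no error floor, since it merely replaces $\rho$ by $\rho(1+\tau D)$. This is consistent with the low sensitivity to $\tau$ that Neumann et al. observed.

The result has limitations. First, the critic must be accurate on the actions of $b$ as well as on those of the agent. Some assumption beyond coverage is unavoidable, because policy learning from a covering reset distribution alone is statistically intractable (Krishnamurthy et al., 2025). Section 6 gives a setting in which the critic is learned.

Second, the class must be convex. The theorem does not cover a network that outputs a single Gaussian.

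Third, the theorem bounds the cost of acting and the number of updates, and it concerns the average iterate. The cost of solving (2), like the constant $G$ in (3), can grow with the class. Appendix D shows that the same $O(CH/N)$ loss is attainable with only the linear optimization oracle of CPI.

Finally, the agent acts with $e_k$, whereas Greedy Actor-Critic acts with a second policy $\sigma_k$ fitted to $e_k$. The proof applies to $\sigma_k$ if the critic error is measured for $\sigma_k$ and we add the fitting error $H\,\mathbb E_{s\sim d^\pi}\mathrm{TV}(e_k(\cdot|s),\sigma_k(\cdot|s))$. The case $N=1$ of the next theorem shows that some such term is unavoidable when $\sigma_k$ must lie in $\Pi$.

### 4.3 No Efficient Learner Does Better

With unlimited computation one could simply find the best policy in $\Pi$. We therefore count optimization steps, and give the learner a very strong oracle.

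The learner knows a finite MDP and $\nu$, and accesses $\Pi$ through queries. A query is an upper semicontinuous concave function $F$ on the set of all policies, with values in $[-\infty,\infty)$, that is finite on strictly positive policies. The oracle returns a maximizer of $F$ over $\Pi$. This includes the greedy step of CPI, mirror descent steps, KL projections in either direction, and update (2). After at most $T$ adaptive queries the learner outputs some $q\in\Pi$. An **$N$-draw rule** for $q$ is any strategy that, at each step, plays one of $N$ fresh independent draws from $q(\cdot|s)$.

**Theorem 4.3.** *Let $H\ge2$, $C\ge4$ and $N,T\ge1$. There exist*

- *an MDP with $8N$ actions and $O\big(HN^2\ln^2(2N)\ln(2HNT)\big)$ states,*
- *a distribution $\nu$, with equal mass on each layer, such that $d^\pi\le C\nu$ for every policy $\pi$, and*
- *a random convex class $\Pi$ containing the uniform policy, with a valid oracle,*

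*for which the following holds. For every randomized learner making at most $T$ queries, with probability at least $9/10$, every $N$-draw rule $\sigma$ for its output satisfies*

$$
\max_{\pi\in\Pi}J(\pi)-J(\sigma)\ge\frac12\min\Big\{1,\frac{CH}{64N}\Big\}.
$$

**Proof Sketch:** The agent is rewarded for repeating its previous action, but policies in the class cannot see that action. They see only a context and the index of one of several random codebooks, and each codeword prescribes an action for every context. One hidden codeword belongs to all the codebooks, and following it always earns the reward. Without it, the codebooks disagree so much that $N$ draws do not suffice, whatever mixtures are used. The codebooks are also so large that the hidden codeword is very unlikely to affect the answer to any given query. The full proof is in Appendix B.

The instance grows only with $\ln T$, so the bound persists for exponentially many queries. On the same instance, conservative CCEM makes $\lceil N\ln(8N)\rceil$ queries and its best iterate loses at most $3CH/N$. The two theorems thus determine the worst-case loss up to an absolute constant, jointly in $C$, $H$ and $N$.

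## 5 Ablations

We next ask whether acting with the best of $N$ would rescue other ways of training the proposal. In this section and in Appendix B, $q(a|s)$ denotes a probability.

### 5.1 Using the Boltzmann Target

Soft Actor-Critic (Haarnoja et al., 2018) fits its policy by minimizing the average reverse KL divergence to the Boltzmann policy, which is proportional to $\exp(Q/\tau)$.

**Proposition 5.1.** *For every $M\ge3$ there is a problem with $M$ actions and $H=1$ in which a policy of return $1$ lies in $\Pi$ and has $C=3$. At every temperature $\tau>0$, every $N$-draw rule for the Boltzmann fit has return at most $N/(2\sqrt{M-2})$.*

*Proof.* There are two states, with $\nu=(2/3,1/3)$, and episodes start in state $2$. In state $i$, action $i$ pays $1$ and all other actions pay $0$. Let $\Pi$ be all state-independent policies. Always playing action $2$ has return $1$ and $C=3$. The Boltzmann fit is proportional to $\exp(\mathbb E_{s\sim\nu}Q(s,a)/\tau)$. With $x=\exp(1/(3\tau))$, it gives action $2$ the probability

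$$
\frac{x}{x^2+x+M-2}\le\frac1{2\sqrt{M-2}} .
$$

A union bound over the $N$ draws finishes the proof. ∎

On this problem, conservative CCEM attains average return at least $1-9/N$ for every $M$.

### 5.2 Dropping Conservatism

The classical cross-entropy method refits to the elites alone. In a tabular class this is $q_{k+1}=e_k$, which for $m=1$ is iterated best-of-$N$ distillation. Let $\mathrm{tow}(1)=2$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$.

**Proposition 5.2.** *For all $N\ge2$ and $H\ge1$ there is a deterministic MDP with $2H$ states, $4HN^2$ actions and optimal return $1$, with the following property. The iteration $q_{k+1}=e_k$, with $m=1$, exact critics and uniform $q_1$, has $J(e_k)<1/2$ for every $k<\mathrm{tow}(H)$.*

*Proof.* Let $\Delta=1/(4H)$ and $M=N^2/\Delta$. Each layer has a chain state and a dead state, and dead states lead to dead states with no reward. Let $x_j$ be the chain state with $j$ steps remaining. Episodes start at $x_H$. Action $1$ moves from $x_j$ to $x_{j-1}$ with no reward, except that it pays $1$ at $x_1$. Every other action at $x_j$ pays $j\Delta$ and leaves the chain.

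Put $p_k(j)=q_k(1|x_j)$, so that $e_k$ plays action $1$ with probability $p_{k+1}(j)\le Np_k(j)$. Let $T_j$ be the first $k$ with $p_{k+1}(j)\ge\Delta$, or $\infty$ if there is none. Since $N/M<\Delta$, we have $T_1\ge2$.

For $k<T_j$ we have $V^{e_k}(x_j)<(j+1)\Delta$. Action $1$ is then strictly the worst action at $x_{j+1}$, so $p_{k+1}(j+1)=p_k(j+1)^N$. Hence $T_{j+1}\ge T_j$. If both are finite, then $p_{T_j}(j+1)=M^{-y}$ with $y=N^{T_j-1}\ge1$, and

$$
\Delta\le N^{T_{j+1}+1-T_j}M^{-y}\le \Delta\,N^{T_{j+1}-2y}.
$$

So $T_{j+1}\ge2N^{T_j-1}\ge2^{T_j}$, and $T_H\ge\mathrm{tow}(H)$. For $k<T_H$, the return is less than $(H+1)\Delta\le1/2$. ∎

Uniform $\nu$ gives $C\le2$ in this MDP. Counting the elites twice, and keeping the other samples, therefore gives average return at least $1-6H/N$ after $\lceil N\ln(4HN^2)\rceil$ iterations.

## 6 Scaling to Online Learning

So far the state distribution was fixed and the critic was given. We now let the agent collect its own data and learn its critic.

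We consider a linear MDP (Jin et al., 2020) with a fixed start state $s_1$ and known features $\phi(s,a)\in\mathbb R^d$ of norm at most $1$. On each layer, the reward has the form $\phi^\top w$ with $\|w\|\le\sqrt d$. So does $Pf(s,a)=\mathbb E[f(s')\mid s,a]$, for every measurable $f$ with values in $[0,1]$. Let $\Pi$ be the convex hull of a finite set $\Pi_0$ of at least two policies, and let $\mu$ be their uniform mixture. These policies need have no relation to $\phi$.

> **Algorithm 1: Optimistic CCEM.** Play $\mu$ in episode $1$. Before each episode $t\ge2$, do the following for $h=H,\dots,1$. Here $(s_i,a_i,r_i,s_i')_{i<t}$ are the stored transitions from layer $h$, $\phi_i=\phi(s_i,a_i)$, and $V_t=0$ after layer $H$.
>
> 1. Set $\Lambda=\mathrm{Id}+\sum_i\phi_i\phi_i^\top$ and $\hat w=\Lambda^{-1}\sum_i\phi_i\,(r_i+V_t(s_i'))$.
> 2. On layer $h$, let $Q_t$ be $\phi^\top\hat w+\beta\|\phi\|_{\Lambda^{-1}}$, clipped to $[0,1]$.
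> 3. Run $K=\lceil N\ln|\Pi_0|\rceil$ steps of (2) from $\mu$, with $m=1$, $\tau=0$, the critic $Q_t$, and $\nu$ the empirical distribution of the $s_i$.
> 4. On layer $h$, set $\sigma_t=\frac1K\sum_{k\le K}e_k$ and $V_t(s)=Q_t(s,\sigma_t)$.
>
> Then play $\sigma_t$ for one episode and store the transitions.

To act, the agent picks one of the $K$ proposals at random and evaluates the critic on $N$ draws from it. It never maximizes over the action space.

**Theorem 6.1.** *There are absolute constants $c,c'$ such that the following holds. Fix $\delta\in(0,1)$, $T\geq 1$ and $\pi\in\Pi$. Let $\iota=\ln(2dHT/\delta)$ and $\beta=c\sqrt{d^2\iota+N\ln|\Pi_0|+T/N}$. With probability at least $1-\delta$,*

$$
\frac1T\sum_{t=1}^T\big(J(\pi)-J(\sigma_t)\big)\le c'H\sqrt{d\iota}\ \sqrt{\frac1N+\frac{d^2\iota+N\ln|\Pi_0|}{T}} .
$$

Thus $N=\tilde O(dH^2/\epsilon^2)$ actions per decision and $\tilde O(d^3H^2/\epsilon^2+d^2H^4\ln|\Pi_0|/\epsilon^4)$ episodes suffice to come within $\epsilon$ of the best policy in the class.

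**Proof Sketch:** The usual optimism argument needs greedy actions, and our proposal may be poor in states that are absent from the buffer. By Theorem 4.1, its shortfall relative to $\pi$ is small on the buffer. The expected shortfall at the next state is linear in $\phi$, so it is at most a multiple of $\|\phi\|_{\Lambda^{-1}}$ everywhere. One bonus therefore pays for both the uncertainty of the critic and the weakness of the proposal. The full proof is in Appendix C.

## 7 Conclusion

We showed that sampling at decision time can replace policy completeness, and determined how much sampling is needed. CCEM attains the optimal loss, of order $CH/N$, using only rankings and maximum likelihood. Fitting the Boltzmann policy does not attain it, and refitting to the elites alone can be extremely slow. Two questions remain open: which nonconvex classes admit a similar guarantee, and what the optimal number of episodes is in the online setting.

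## Appendix A. Related Policy Optimization Algorithms

**Restricted policy classes.** Earlier bounds contain a greedy approximation error (Scherrer & Geist, 2014) or a compatible approximation error (Agarwal et al., 2021). Others assume closure under improvement or gradient dominance (Bhandari & Russo, 2019; Sherman et al., 2025). The closest work is Li et al. (2026). They isolate the left side of (5) as the regret of the actor, and observe that it does not transfer between state distributions because its integrand is signed. They prove that a broad family of updates has constant regret without compatibility. Inequality (5) and Theorem 4.1 bound this same quantity for arbitrary critics, including pessimistic ones. There is no contradiction, because $e_k$ need not belong to $\Pi$.

**Acting with sampled actions.** Amortized Q-learning (Van de Wiele et al., 2020) and EMaQ (Ghasemipour et al., 2021) both act with the best of several proposals. The former also trains its proposal by likelihood on the winner. Analyses of best-of-$N$ with a fixed proposal depend on the coverage of that proposal (Huang et al., 2025), whereas ours depends on the best coverage in the class. Update (2) is a state-conditional form of the IGO-ML step of Ollivier et al. (2017), and it resembles Deep CPI (Vieillard et al., 2020). A conservative cross-entropy update without a critic is studied by de Vries et al. (2026).

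**Stable lotteries.** If states are voters and policies are candidates, Theorem 4.1 resembles the stability of a lottery over committees (Cheng et al., 2020). For one-step preference alignment, Cai & Zheng (2026) show that $k$ independent samples can achieve win rate $k/(k+1)$ against any policy, and they give guarantees for self-play. Theorem 4.1(b) rests on the same symmetry. The added observation is that the likelihood gradient of CCEM is such a self-play gradient. Those works do not treat returns in MDPs, distribution shift or oracle complexity.

**Proof techniques.** Inequality (4) is a regularized form of the optimality condition behind the four-point property of Csiszár & Tusnády (1984). Theorem 4.1(b) uses the gradient descent analysis of Zinkevich (2003). Hiding a good element from an optimization oracle is in the spirit of Hazan & Koren (2016), and Lemma B.1(a) is a list-recovery property of random codes. Delays that compound along a chain, as in Proposition 5.2, were used for softmax policy gradient by Li et al. (2021). Appendix C follows Jin et al. (2020), and moves an error back one step through the linear dynamics as in Agarwal et al. (2020).

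## Appendix B. Proof of the Lower Bound

### B.1 Notation and Definitions

For a sufficiently large absolute integer $c_0$, set

$$
M=8N,\qquad L=\lceil32\ln M\rceil,\qquad B=(2HNT)^{c_0},\qquad n=\lceil16NL\ln(B+1)\rceil,
$$

$$
\eta=\frac1{10HL(T+1)},\qquad p=\min\Big\{1,\frac{CH}{64N}\Big\}.
$$

The actions are $[M]$ and the *contexts* are $[n]$. A map from contexts to action distributions is a point of $\mathbb R^{nM}$. A *codeword* $z\in[M]^n$ is a deterministic such map, and $\mu$ is the uniform one. The following lemma is proved in Section B.3.

**Lemma B.1.** *There are lists $Z_1,\dots,Z_L$, each of $B$ codewords, with two properties.*

*(a) Whenever $q_j\in\mathrm{conv}(Z_j\cup\{\mu\})$ for all $j$,*

$$
\frac1n\sum_{x=1}^n\ \max_{i\in[M]}\ \frac1L\sum_{j=1}^L\Big[1-\big(1-q_j(i|x)\big)^N\Big]\le\frac12 .
$$

*(b) For every $j$ and every linear functional $\lambda$ on $\mathbb R^{nM}$, a uniformly random codeword $z$ satisfies $\lambda(z)>\max_{z'\in Z_j}\lambda(z')$ with probability at most $\eta$.*

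### B.2 Proof of Theorem 4.3

**The MDP.** Each layer $h$ has four kinds of state:

- one waiting state;
- one finished state;
- context states $(h,x)$, for $x\in[n]$;
- test states $(h,x,i,j)$, for $x\in[n]$, $i\in[M]$ and $j\in[L]$.

With probability $p$, the episode contains one trial. The trial starts in a context state whose layer is uniform on $\{1,\dots,H-1\}$ and whose context is uniform on $[n]$. Before the trial, or throughout if there is none, the agent is in waiting states. This is Markov: the start distribution and the transitions out of waiting states use the corresponding conditional probabilities and ignore the action.

Action $i$ in $(h,x)$ leads to $(h+1,x,i,j)$ with $j$ uniform. There, action $i$ pays $1$, and every action leads to the finished states for the rest of the episode. All other rewards are $0$. The number of states is $H(2+n+nML)$, which has the stated order.

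**Coverage.** Let $\nu$ choose a layer, then a kind, then a state of that kind, each uniformly. For any policy, $d^\pi/\nu\le4$ on waiting, finished and context states. On test states,

$$
\frac{d^\pi}{\nu}\le\frac{p/((H-1)nL)}{1/(4nML)}=\frac{4Mp}{H-1}\le\frac{64Np}{H}\le C .
$$

**The class.** Fix the lists of Lemma B.1. For a codeword $z$, let $\Pi_z$ consist of the policies that satisfy

$$
q(\cdot\mid h,x,i,j)=q_{h,j}(\cdot|x)\quad\text{for some }q_{h,j}\in\mathrm{conv}(Z_j\cup\{\mu,z\})
$$

on test states, and are unrestricted elsewhere. Define $\Pi^-\subseteq\Pi_z$ in the same way without $z$. Both are polytopes containing the uniform policy. The random class is $\Pi_z$ with $z$ uniform.

The policy that plays $z(x)$ in context states and test states lies in $\Pi_z$ and has return $p$. Now let $q\in\Pi^-$. Suppose a trial starts at $(h,x)$ and the agent plays $i$. It can earn the reward only if $i$ is among the next $N$ draws, which has probability

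$$
\frac1L\sum_j\big[1-(1-q_{h+1,j}(i|x))^N\big].
$$

By Lemma B.1(a), every $N$-draw rule for $q$ has return at most $p/2$. It remains to show that the output lies in $\Pi^-$ with probability at least $9/10$.

**Linear functionals rarely detect $z$.** Both classes are products over the blocks $(h,j)$ and the unrestricted states. A linear functional $\lambda$ on policies splits into a sum over these factors. If $\lambda$ does not depend on $z$, Lemma B.1(b) and a union bound give

$$
\Pr_z\Big(\max_{\Pi_z}\lambda>\max_{\Pi^-}\lambda\Big)\le HL\eta=\frac1{10(T+1)}. \tag{6}
$$

**The oracle.** For each possible query $F$, fix a maximizer $q_F$ over $\Pi^-$. The oracle returns $q_F$ if it also maximizes $F$ over $\Pi_z$. Otherwise it returns any maximizer over $\Pi_z$.

We use the following optimality condition (Rockafellar, 1970, Theorem 27.4). If a polyhedron meets the relative interior of the domain of a proper concave function, then at any maximizer over the polyhedron some supergradient is normal to the polyhedron. The uniform policy lies both in $\Pi^-$ and in the relative interior of the domain of $F$. So there is a linear functional $\lambda_F$, not depending on $z$, such that

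$$
F(q)\le F(q_F)+\lambda_F(q-q_F)\ \text{ for all }q,\qquad \lambda_F(q_F)=\max_{\Pi^-}\lambda_F .
$$

Hence the oracle returns $q_F$ unless the event in (6) occurs for $\lambda_F$.

**The learner.** Fix its random seed, and run it with every query $F$ answered by $q_F$. This produces at most $T$ queries and an output $\hat q$, none of which depends on $z$. By (6), the true run is identical except with probability $T/(10(T+1))$.

If $\hat q\notin\Pi^-$, some linear functional strictly separates it from $\Pi^-$, and (6) gives $\Pr_z(\hat q\in\Pi_z)\le1/(10(T+1))$. The true output always lies in $\Pi_z$. So it lies outside $\Pi^-$ with probability at most $1/10$. Averaging over the seed completes the proof. ∎

### B.3 Proof of Lemma B.1

Choose all $LB$ codewords independently and uniformly. We show that each property fails with probability at most $1/4$.

(a) A *selection* is an array $\kappa\in\{0,\dots,B\}^{L\times N}$. For a context $x$ and an index $j$, form a set $U_j(x)$ of at most $N$ actions as follows. An entry $\kappa_{jl}\ge1$ contributes the action that codeword number $\kappa_{jl}$ of $Z_j$ assigns to $x$. An entry $\kappa_{jl}=0$ contributes a fresh uniform action. Let

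$$
Y_x(\kappa)=\mathbb E\Big[\max_i\frac1L\sum_j\mathbf 1\{i\in U_j(x)\}\ \Big|\ Z_1,\dots,Z_L\Big].
$$

Fix $\kappa$. The sets $U_j(x)$ are independent across $j$, and each contains a given $i$ with probability at most $N/M=1/8$. For each $i$, the centered average over $j$ is sub-Gaussian with variance proxy $1/(4L)$. Therefore

$$
\mathbb EY_x(\kappa)\le\frac18+\sqrt{\frac{\ln M}{2L}}\le\frac14 .
$$

The variables $Y_x(\kappa)\in[0,1]$ are independent across $x$. By Hoeffding's inequality, their average exceeds $1/2$ with probability at most $\exp(-n/8)\le(B+1)^{-2NL}$. There are $(B+1)^{NL}$ selections. So with probability at least $3/4$, the average is at most $1/2$ for all of them.

Suppose this holds, and let $q_1,\dots,q_L$ be as in the lemma. Draw the entries $\kappa_{jl}$ independently, using the mixture weights of $q_j$ in row $j$. Then $U_j(x)$ is distributed as the set of $N$ independent draws from $q_j(\cdot|x)$. A maximum of expectations is at most the expected maximum. So the left side of (a) is at most $\mathbb E_\kappa\frac1n\sum_xY_x(\kappa)\le1/2$.

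(b) Open half-spaces in $\mathbb R^{nM}$ have VC dimension $nM+1$. By Sauer's lemma, they cut out at most $(M^n+1)^{nM+1}$ subsets of $[M]^n$. A subset of density greater than $\eta$ is missed by $Z_j$ with probability at most $\exp(-\eta B)$. The half-space in (b) is missed by $Z_j$ by definition. So (b) fails with probability at most $1/4$, provided

$$
B\ge\eta^{-1}\big[(nM+1)\ln(M^n+1)+\ln(4L)\big].
$$

The right side is $O\big(HTN^3\ln^4(2N)\ln^2B\big)$, with an absolute implied constant. The inequality therefore holds when $c_0$ is large enough. ∎

## Appendix C. Analysis of the Online Algorithm

We prove Theorem 6.1. If $\beta>\sqrt T$, the claimed bound exceeds $1$ for suitable $c'$, so assume $\beta\le\sqrt T$. We use the notation of Algorithm 1 and suppress the layer index. We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11), for predictable vectors $\phi_i$ of norm at most $1$ and $\Lambda_t=\mathrm{Id}+\sum_{i<t}\phi_i\phi_i^\top$.

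- **Self-normalized bound.** Let $\xi_i$ be martingale differences with $|\xi_i|\le1$. With probability at least $1-\delta'$, we have $\|\sum_{i<t}\phi_i\xi_i\|^2_{\Lambda_t^{-1}}\le d\ln(1+T)+2\ln(1/\delta')$ for all $t\le T$.
- **Elliptical potential bound.** $\sum_{t\le T}\|\phi_t\|^2_{\Lambda_t^{-1}}\le2d\ln(1+T)$.

**Step 1: the shortfall on the buffer.** For $t\ge2$, define

$$
u_t(s)=\mathbb E\big(Q_t(s,A)-Q_t(s,A')\big)^+,
$$

where $A\sim\pi(\cdot|s)$ and $A'\sim\sigma_t(\cdot|s)$ are independent. Set $u_t=0$ after layer $H$. Then $u_t\in[0,1]$ and $Q_t(s,\pi)\le V_t(s)+u_t(s)$. By Lemma 3.1(ii), $u_t(s)\le\frac1K\sum_kI_k(s,\pi)$. Theorem 4.1(a) with $b=\pi$ gives, for the stored states of every layer,

$$
\frac1{t-1}\sum_{i<t}u_t(s_i)\le\frac3N . \tag{7}
$$

All stored states of the first layer equal the start state, so $u_t\le3/N$ there.

**Step 2: uniform concentration.** For a function $f$ on the next layer, put

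$$
\Xi_t(f)=\sum_{i<t}\phi_i\big(f(s_i')-Pf(s_i,a_i)\big).
$$

On each layer, $Q_t$ belongs to the class $\mathcal Q$ of clipped functions $\phi^\top w+\sqrt{\phi^\top\Sigma\phi}$ with $\|w\|\le2T$ and $0\preceq\Sigma\preceq T\,\mathrm{Id}$. Cover $w$ to Euclidean accuracy $1/(2T)$, and cover $\Sigma$ to Frobenius accuracy $1/(4T^2)$. This gives a $1/T$-net of $\mathcal Q$ in the supremum norm, of log-cardinality $O(d^2\iota)$.

For $Q\in\mathcal Q$ and $(b_1,\dots,b_N)\in\Pi_0^N$, consider the two functions

$$
s\mapsto\mathbb E\max_lQ(s,A_l),\qquad s\mapsto\mathbb E\big(Q(s,A)-\max_lQ(s,A_l)\big)^+, \tag{8}
$$

where $A_l\sim b_l(\cdot|s)$ and $A\sim\pi(\cdot|s)$ are independent. Replacing $Q$ by its nearest net point changes each function by at most $2/T$. It therefore changes $\|\Xi_t\|_{\Lambda_t^{-1}}$ by at most $4$. Apply the self-normalized bound with a union bound over the layers, the net and $\Pi_0^N$. With probability at least $1-\delta/2$,

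$$
\|\Xi_t(f)\|_{\Lambda_t^{-1}}\le\zeta:=c_1\sqrt{d^2\iota+N\ln|\Pi_0|} \tag{9}
$$

for all layers, all $t\le T$ and all functions $f$ of the form (8). Here $c_1$ is an absolute constant that does not depend on $c$.

A draw from a proposal is obtained by first drawing a member of $\Pi_0$, with weights that do not depend on the state within the layer. So $V_t$ and $u_t$ are convex combinations of functions of the form (8). Since $\Xi_t$ is linear, (9) holds for them too. We work on this event from now on.

**Step 3: the bonus covers both errors.** Write $r+PV_t=\phi^\top w$ with $\|w\|\le2\sqrt d$. Then $\hat w-w=\Lambda^{-1}(\Xi_t(V_t)-w)$, so

$$
|\phi^\top\hat w-r-PV_t|\le(\zeta+2\sqrt d)\,\|\phi\|_{\Lambda^{-1}} .
$$

Next write $Pu_t=\phi^\top w'$ with $\|w'\|\le\sqrt d$. Then

$$
\Lambda w'=w'+\sum_{i<t}\phi_i\,u_t(s_i')-\Xi_t(u_t).
$$

For any real numbers $y_i$ we have $\|\sum_i\phi_iy_i\|^2_{\Lambda^{-1}}\le\sum_iy_i^2$. The $s_i'$ are the stored states of the next layer, so (7) and $u_t^2\le u_t$ give $\sum_iu_t(s_i')^2\le3T/N$. Hence

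$$
Pu_t\le\big(\sqrt d+\sqrt{3T/N}+\zeta\big)\|\phi\|_{\Lambda^{-1}} .
$$

Choose $c$ so that $\beta\ge2\zeta+3\sqrt d+\sqrt{3T/N}$. Then, at every state and action,

$$
\min\{1,\ r+P(V_t+u_t)\}\le Q_t\le r+PV_t+2\beta\|\phi\|_{\Lambda^{-1}} . \tag{10}
$$

**Step 4: optimism.** We show $Q_t\ge Q^\pi$ by backward induction. If this holds on layer $h+1$, then $V^\pi\le Q_t(\cdot,\pi)\le V_t+u_t$ on that layer. After layer $H$, all these functions vanish. The left side of (10) then gives $Q_t\ge\min\{1,r+PV^\pi\}=Q^\pi$ on layer $h$. Writing $v_t$ for the value of $V_t$ at the start state, Step 1 gives

$$
J(\pi)\le v_t+3/N .
$$

**Step 5: summation.** Since $V_t(s)=Q_t(s,\sigma_t)$, telescoping along a trajectory of $\sigma_t$ and using (10) gives

$$
v_t-J(\sigma_t)=\mathbb E_{\sigma_t}\sum_{h=1}^H(Q_t-r-PV_t)(S_h,A_h)\le\mathbb E_{\sigma_t}\sum_{h=1}^H\min\big\{1,\,2\beta\|\phi(S_h,A_h)\|_{\Lambda^{-1}}\big\}.
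$$

The last sum lies in $[0,H]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$, the total of these expectations over $t$ exceeds the total of the realized sums by at most $H\sqrt{2T\ln(2/\delta)}$. By Cauchy–Schwarz and the elliptical potential bound, the realized total is at most $2\beta H\sqrt{2dT\ln(1+T)}$. The first episode costs at most $1$. Therefore

$$
\sum_{t=1}^T\big(J(\pi)-J(\sigma_t)\big)\le1+\frac{3T}N+H\sqrt{2T\ln(2/\delta)}+2\beta H\sqrt{2dT\ln(1+T)} .
$$

Since $T/N\le\beta\sqrt T$, the right side is $O(\beta H\sqrt{dT\iota})$. Dividing by $T$ proves the theorem. ∎

## Appendix D. Attaining the Same Loss with the Oracle of CPI

Update (2) solves a likelihood problem over $\Pi$, while CPI solves only linear problems. Linear problems also suffice if the critic is exact and each layer has its own proposal. The method below applies Frank–Wolfe steps to the best-of-$N$ value, an objective also used by Chow et al. (2025). It needs the values of the critic as well as its rankings. It needs no densities, so it covers mixtures of arbitrary deterministic policies.

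**Proposition D.1.** *Let $\Pi$ be any convex class and $N\ge2$. Suppose an oracle maximizes $b\mapsto\langle b,f\rangle$ over $\Pi$ for any bounded $f$. With exact critics and at most $H(2N^2+1)$ calls, one can find a proposal in $\Pi$ for each layer such that the best-of-$N$ policy $e$ satisfies $J(\pi)-J(e)\le2CH/N$ for every $\pi$ that is $C$-covered by a member of $\Pi$.*

*Proof.* We may assume that every layer has positive mass under $\nu$, since otherwise no policy is covered. Treat the layers in reverse order, so that $Q=Q^e$ is already determined on the current layer. Draw $s$ from $\nu$ conditioned on that layer. For a proposal $q$, let $X_l$ be the largest value of $Q(s,\cdot)$ among the first $l$ independent draws. Let $A^b\sim b(\cdot|s)$ be a further independent draw, and define

$$
F(q)=\mathbb EX_N=\mathbb E\int_0^1\big(1-q(Q\le v\mid s)^N\big)\,dv,\qquad
\Delta(b)=\mathbb E\max\{Q(s,A^b),X_{N-1}\}-F(q).
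$$

One oracle call maximizes $\Delta(b)$. By the integral formula, $t\mapsto F(q+t(b-q))$ has derivative $N\Delta(b)$ at $0$, and second derivative at least $-N^2$ on $[0,1]$. If $\Delta(b)>1/N$, the step $t=1/N^2$ increases $F$ by more than $1/(2N^2)$. Since $F\in[0,1]$, after at most $2N^2$ steps we have $\Delta(b)\le1/N$ for all $b\in\Pi$.

The last of $N$ draws is strictly the best with probability at most $1/N$. Hence, for all $b\in\Pi$,

$$
\mathbb E\big(Q(s,A^b)-X_N\big)^+\le\mathbb E\big(Q(s,A^b)-X_{N-1}\big)^+=\Delta(b)+\mathbb E[X_N-X_{N-1}]\le\frac2N .
$$

Averaging over the layers and applying Jensen's inequality gives $\langle b,(Q^e-V^e)^+\rangle\le2/N$. Coverage and (1) complete the proof. ∎
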